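# Logarithmic Complexity and Global Guarantees for Graduated Optimisation with Arbitrary Score-Based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated optimisation with a score-based generative model (SGM) is known to produce stationary points of the variational objective of a linear inverse problem. Gradient descent has the same property, so this guarantee does not explain the benefit of smoothing. We prove a stronger one for a randomised graduated method, with no assumption on the prior or the forward operator. The iterates converge, and almost surely the limit globally minimises its own majoriser of the objective. In the convergence rate, the initial objective value enters only through its logarithm, and the dimension only through an effective dimension of the prior. The rate tolerates inexact, non-conservative scores. For such scores we also prove three lower bounds. Already in the plane, every method that uses only the final noise level needs exponentially more queries. The dependence on the dimension is optimal up to logarithmic factors, and the accuracy of the global guarantee is optimal up to a constant.

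## 1 Introduction

In a linear inverse problem, an image $x\in\mathbb R^n$ has to be estimated from data
$$y=Ax+\text{noise}.$$
Given a prior distribution $\pi$, an SGM provides access to the smoothed densities $p_s=\pi*\mathcal N(0,s^2\mathrm{Id})$ for all noise levels $s$ above some $\sigma>0$. A reconstruction is obtained by minimising
$$f(x)=D(x)-\alpha\log p_\sigma(x)+\text{const},\qquad D(x)=\tfrac12\|Ax-y\|^2,\tag{1}$$
with $\alpha>0$. For small $\sigma$ this function can be badly conditioned and have many poor local minima. Graduated optimisation addresses this by starting at a large noise level and lowering it during the iteration.

Building on Kobler and Pock [2], Fernsel, Kereta and Denker [1, Theorem 3.2] study such a method with a line search. Under a global Lipschitz condition in the smoothing parameter, they show that its limit points are stationary for $f$. They leave convergence to local minima as a hypothesis. Hurault [3] proves an $O(1/I)$ stationarity rate after $I$ iterations and convergence of the iterates for several annealed methods, under assumptions that cover compactly supported priors. He points out that these guarantees also hold without annealing. He asks how annealing selects among stationary points, and how errors in the denoiser affect the analysis.

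In this work we give a graduated method whose guarantees no method at a fixed noise level can match. Theorem 3.3 holds for every probability measure $\pi$. It identifies the limit as more than stationary, and it reduces the dependence of the rate on $f(x_1)$ from linear to logarithmic. Theorem 4.1 gives the corresponding lower bounds.

## 2 Background

### 2.1 Graduated Optimisation

Graduated non-convexity [4] tracks approximate minimisers of a family of surrogates that ends in the target function. Global results rely on structure, such as the niceness condition of Hazan et al. [5]. For score-based priors, Pesme et al. [6] and Lagier et al. [7] prove convergence to maximum a posteriori estimates when $\pi$ is log-concave. Without log-concavity, the annealing results in [1, 3] and those of Park et al. [8] concern stationarity.

The method of [1] compares values of $f$ to safeguard steps computed at higher noise levels. We keep this principle, but apply the safeguard to a whole pass through the noise levels.

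### 2.2 Score-based Generative Models

Let $\pi$ be any Borel probability measure on $\mathbb R^n$. For $s>0$ define the energy, the posterior and the denoiser by
$$E_s(x)=-\log\int e^{-\|x-z\|^2/2s^2}\pi(dz),\qquad \mu_{x,s}(dz)=e^{E_s(x)-\|x-z\|^2/2s^2}\pi(dz),\qquad m_s(x)=\int z\,d\mu_{x,s}.$$
Then $E_s=-\log p_s$ up to a constant. It is non-negative and non-increasing in $s$. We fix the constant in (1) by setting $f=D+\alpha E_\sigma\ge0$. Differentiation gives Tweedie's formulae
$$\nabla E_s(x)=s^{-2}(x-m_s(x)),\qquad \nabla m_s(x)=s^{-2}\operatorname{Cov}(\mu_{x,s}).\tag{2}$$
The function $e^{-E_s}$ is positive, extends to an entire function, and vanishes at infinity on $\mathbb R^n$. Hence $f$ is real analytic and coercive. We denote a global minimiser by $x^\star$.

This covers the perturbation kernels $\mathcal N(\gamma_tx_0,\nu_t^2\mathrm{Id})$ of [9, 1]. One rescales the prior by $\gamma_{t_{\min}}$. After a rescaling of the argument, time $t$ then corresponds to $s=\gamma_{t_{\min}}\nu_t/\gamma_t$.

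For $\delta\in[0,1]$, a **$\delta$-accurate model** consists of measurable maps $\hat m_s,\hat E_s$, $s\ge\sigma$, such that
$$\|\hat m_s(x)-m_s(x)\|\le\delta s,\qquad|\hat E_s(x)-E_s(x)-b_s|\le\delta\qquad\text{for all }x.$$
The constants $b_s$ are unknown, as in the energy-based parametrisation of [1]. The map $\hat m_s$ need not be a gradient. A **query** at $(x,s)$ returns $\hat m_s(x)$ and $\hat E_s(x)$. We write $\hat f=D+\alpha\hat E_\sigma$.

## 3 Methods

### 3.1 Optimality Gap and Effective Dimension

Fix $L>0$ with $L\ge\|A\|^2$, and put
$$Q=L\,\mathrm{Id}-A^*A,\qquad\|v\|_Q^2=\langle v,Qv\rangle,\qquad\ell=L+\alpha/\sigma^2.$$
By (2), $\nabla^2f\preceq\ell\,\mathrm{Id}$.

**Definition 3.1 (Gap).** The majoriser of $f$ at $x$ and the gap at $x$ are
$$M_x(w)=f(w)+\tfrac12\|w-x\|_Q^2,\qquad G(x)=f(x)-\min_wM_x(w)\ge0 .$$

Thus $f(x)\le f(w)+\frac12\|w-x\|_Q^2+G(x)$ for every $w\in\mathbb R^n$. The penalty involves neither $\pi$ nor $\sigma$. A small gap therefore excludes much better points nearby, however high the barriers between them are. The function $f-G$ is the forward-backward envelope [10], and $G=0$ corresponds to the $L$-stationarity of [11].

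**Definition 3.2 (Effective dimension).** Let $K$ be the infimum of
$$1+k+\log N+r^2/\sigma^2$$
over all $k,N,r$ such that $\operatorname{supp}\pi$ lies within distance $r$ of a union of $N$ affine subspaces of dimension at most $k$.

We always have $1\le K\le n+1$. The method does not need to know $K$.

### 3.2 Graduated Sweeps

Given an initial value $x_1$, choose an integer $J\ge1$ with
$$2^J\ge\frac{f(x_1)+2\alpha}{L\sigma^2}.\tag{3}$$
A crude upper bound on $f(x_1)$ suffices, for instance from $E_\sigma(x_1)\le\int\|z-x_1\|^2d\pi/2\sigma^2$. The smoothing schedule is
$$\kappa=\frac{\alpha}{L\sigma^2},\qquad\bar s^2=\sigma^2+\frac\alpha L,\qquad\kappa_j=2^{j-J}\kappa,\qquad s_j^2=\frac{\bar s^2}{1+\kappa_j},$$
so that $\bar s>s_1>\dots>s_J=\sigma$.

> **Algorithm 1: Graduated sweep from $x$**
> 1. Set $u=x-\nabla D(x)/L$ and $c_1=u$.
> 2. For $j=1,\dots,J$, draw an independent $\xi_j\sim\mathcal N(0,\mathrm{Id})$ and set
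> $$c_{j+1}=\hat m_{s_j}\Big(\frac{u+\kappa_jc_j+\bar s\sqrt{\kappa_j}\,\xi_j}{1+\kappa_j}\Big).$$
> 3. Output $w=(u+\kappa c_{J+1})/(1+\kappa)$.

> **Algorithm 2: Safeguarded graduated method.** For $i=1,2,\dots$
> 1. Set $g_i=\nabla D(x_i)+\alpha\sigma^{-2}(x_i-\hat m_\sigma(x_i))$.
> 2. Let $v_i$ be whichever of $x_i$ and $x_i-g_i/\ell$ has the smaller value of $\hat f$.
> 3. Let $w_i$ be the output of a sweep from $x_i$.
> 4. If $\hat f(w_i)+\min\{\alpha,\|g_i\|\|w_i-x_i\|\}<\hat f(v_i)$, set $x_{i+1}=w_i$. Otherwise set $x_{i+1}=v_i$.

An iteration uses at most $J+3$ queries. A sweep takes one noisy gradient step on each of the surrogates
$$w\mapsto E_{s_j}(w)+\frac{\|w-u\|^2}{2(\bar s^2-s_j^2)},$$
the last of which equals $M_x/\alpha$ up to a constant. Annealed averaging of denoisers inside a proximal gradient loop is due to Pesme et al. [6]. Adding noise before denoising is standard in restoration [12, 13, 14]. Our contribution is the analysis for arbitrary priors.

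### 3.3 Convergence

**Theorem 3.3.** *Let $\pi$, $A$, $y$, $x_1$ and $\alpha,\sigma>0$ be arbitrary, and let $J$ satisfy (3). Put $\Gamma=24KJ$. Let $\{x_i\}$ be generated by Algorithm 2 with a $\delta$-accurate model.*

*(a) For every $I\ge1$,*
$$\frac1I\sum_{i=2}^{I+1}\mathbb E\max\Big\{\frac{\|\nabla f(x_i)\|^2}{2\ell},\ G(x_i)-\alpha\Gamma\Big\}\le\frac{\frac12\|x_1-x^\star\|_Q^2+\alpha\Gamma}{I}+5\alpha\delta.\tag{4}$$

*(b) If $\delta=0$, the whole sequence converges to a stationary point $\bar x$ of $f$. Almost surely $G(\bar x)=0$. If $\pi$ is not concentrated on an affine hyperplane, then almost surely $\bar x$ is also a local minimiser of $f$.*

The proof is in the Appendix. Its main step, Lemma A.1, shows that one noisy denoising step allows the noise variance to be halved at an expected energy cost of $O(K)$, from any starting point. In the sampling literature, posterior covariances have been bounded by metric entropy at noisy samples of $\pi$ [15, 16]. The iterates of an optimisation method are not such samples, and their posterior variance can be arbitrarily large. We show that a large variance is paid for by a comparably large descent.

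Markov's inequality turns (4) into a complexity bound.

**Corollary 3.4.** *Let $0<\varepsilon\le1$, $\delta\le\varepsilon^2/80$ and*
$$I\ge\frac{16}{\varepsilon^2}\Big(\Gamma+\frac{\|x_1-x^\star\|_Q^2}{2\alpha}\Big).$$
*With probability at least $3/4$, an iterate $x$ chosen uniformly from $x_2,\dots,x_{I+1}$ satisfies both $\|\nabla f(x)\|\le\varepsilon\sqrt{\alpha\ell}$ and $G(x)\le\alpha(\Gamma+1)$.*

Indeed, the right-hand side of (4) is then at most $\alpha\varepsilon^2/8$. So the maximum in (4) exceeds $\alpha\varepsilon^2/2$ with probability at most $1/4$.

**Remark 1.** The usual descent argument bounds only the gradient term in (4), with numerator $f(x_1)-f(x^\star)$. If $x_1$, $x^\star$ and $\operatorname{supp}\pi$ lie in a ball of radius $R$, the prior can contribute order $\alpha R^2/\sigma^2$ to that numerator. The numerator in (4) is at most $2LR^2+24\alpha KJ$, where $J$ grows like $\log(1/\sigma)$. Our proof also gives (4) with the usual numerator, so nothing is lost when that one is smaller.

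## 4 Examples

### 4.1 Priors and Forward Operators

For a prior on $N$ images, with arbitrary weights, $K\le1+\log N$. For a prior on $k$-sparse vectors, $K\le1+k+k\log(en/k)$. If $N$ balls of radius $\sigma$ cover the support, then $K\le2+\log N$.

If $A$ has orthonormal rows, as in inpainting, and $L=1$, then $Q$ is the projection onto $\ker A$. Only unobserved directions are penalised in the gap. For denoising $Q=0$, so $G=f-\min f$. Inequality (10) below then gives
$$\mathbb Ef(x_2)\le\min f+\alpha(24KJ+2\delta).$$
One iteration solves the non-convex problem globally to this accuracy, with $J+3$ queries in any dimension.

### 4.2 Worst-case Examples

Normalise $\alpha=\sigma=1$, $y=0$, $x_1=0$, and let $L=R^{-2}$ with $R\ge2$. A problem has **size $R$** if $\|A\|\le1/R$, $f(0)\le R^2$ and $\|x^\star\|_Q\le1$. Fix $0<\delta\le1/320$. On every problem of size $R$, Corollary 3.4 with $\varepsilon=1/2$ gives, with probability at least $3/4$, a point with
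$$\|\nabla f(x)\|\le1\quad\text{and}\quad G(x)=O(n\log R),\qquad\text{using }O(n\log^2R)\text{ queries.}\tag{5}$$

We compare this with arbitrary randomised methods that make at most $T$ adaptive queries, at unrestricted points. Such a method **finds** a point if it outputs one with probability at least $1/2$, for every problem of size $R$ and every $\delta$-accurate model.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $n=2$ and $\delta R\ge C$. A method that queries only the level $\sigma$ and finds $x$ with $\|\nabla f(x)\|\le1$ has $T\ge c(\delta R)^{1/9}$.*

*(b) Let $n\ge C\log(n/\delta)$ and $R\ge\sqrt n$. A method that may query all levels and finds $x$ with $\|\nabla f(x)\|\le1$ has $T\ge cn/\log(n/\delta)$.*

*(c) Let $R\ge Cn$. A method that may query all levels and finds $x$ with $G(x)\le\frac n4\log R$ has $T+1\ge c\,\delta R^{n/2}/\sqrt n$.*

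By (a) and (5), the higher noise levels reduce the cost of finding a stationary point from polynomial to polylogarithmic in $R$. By (b), the factor $n$ in the query count is necessary up to a logarithm. By (c), the gap in (5) can be improved by at most a constant factor without exponentially many queries.

The constructions adapt three known ideas: hidden paths [17, 18], randomly rotated chains [19] and hidden wells [20]. Here the hard functions must be energies of smoothed priors, and in (b) and (c) the solution must stay hidden at every noise level. Xun and Price [21] prove lower bounds for the different task of sampling from smoothed scores.

## 5 Discussion

Theorem 3.3 concerns Algorithm 2. It establishes the convergence to local minima that is hypothesised in [1] for this method, and not for the deterministic method of [1]. The almost sure statements in part (b) use the full support of the injected noise, as in random search [22], and come without a rate. The quantitative content is part (a).

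Corollary 3.4 measures gradients in the unit $\sqrt{\alpha\ell}$. An absolute tolerance therefore still costs a factor $\ell$, as it does for gradient descent. We do not claim that the dependence on $\varepsilon$, the term $\|x_1-x^\star\|_Q^2$ or the exponent $1/9$ is optimal. The lower bounds require $\delta>0$. They use the same error model as the upper bound, which is uniform in $x$ and hence stronger than what score matching guarantees.

## 6 Conclusion

For every prior and forward operator, graduated sweeps with a descent safeguard converge to stationary points that almost surely satisfy a global optimality inequality. The rate depends only logarithmically on the initial objective value, which is impossible at a fixed noise level. An extension to scores that are accurate only in mean square remains open.

## Appendix

### Proof of Theorem 3.3

Let $\mu$ be a probability measure with finite second moment and $\mathrm{KL}(\mu|\pi)<\infty$. The definition of $\mu_{x,s}$ gives the Gibbs identity
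$$E_s(x)+\mathrm{KL}(\mu|\mu_{x,s})=\mathrm{KL}(\mu|\pi)+\frac1{2s^2}\int\|z-x\|^2d\mu.\tag{6}$$
Every posterior is such a measure. Taking $\mu=\mu_{x,s}$ yields
$$\int\|z-x\|^2d\mu_{x,s}\le2s^2E_s(x).\tag{7}$$
Restricting the integral that defines $E_s$ to a ball of positive mass shows that $E_s$ grows at most quadratically in $x$. By (7), so do the second moments of $\mu_{x,s}$.

**Lemma A.1.** *Let $c\in\mathbb R^n$, $\tau\ge\sigma$ and $\xi\sim\mathcal N(0,\mathrm{Id})$. If $\|c'-m_\tau(c+\tau\xi)\|\le\tau$, then*
$$\mathbb E\,E_{\tau/\sqrt2}(c')\le E_\tau(c)+20K+1.$$

*Proof.* Translate and rescale so that $c=0$ and $\tau=1$. Then $\sigma\le1$. Write $\mu=\mu_{\xi,1}$ and $m=m_1(\xi)$, and put
$$V=\int\|z-m\|^2d\mu,\qquad v=\mathbb EV,\qquad S^2=v+\mathbb E\|m\|^2=\mathbb E\int\|z\|^2d\mu<\infty.$$

Let $\phi:\mathbb R^n\to\mathbb R^n$ be measurable with at most linear growth. Since $\mu\propto e^{\langle\xi,z\rangle-\|z\|^2/2}\pi$, the map $\xi\mapsto\int\phi\,d\mu$ has Jacobian $\int\phi(z)(z-m)^\top d\mu$. The map and its Jacobian grow at most polynomially. Gaussian integration by parts therefore gives
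$$\mathbb E\int\langle\xi,\phi(z)\rangle\,d\mu=\mathbb E\int\langle\phi(z),z-m\rangle\,d\mu.\tag{8}$$
For $\phi(z)=z$ this says $\mathbb E\langle\xi,m\rangle=v$.

We first bound the energy in terms of $v$ and $S$. Apply (6) to $\mu$ at $(c',1/\sqrt2)$ and then at $(0,1)$:
$$E_{1/\sqrt2}(c')\le\mathrm{KL}(\mu|\pi)+V+1=E_1(0)+\mathrm{KL}(\mu|\mu_{0,1})+\tfrac12(V-\|m\|^2)+1.$$
By Jensen's inequality,
$$\mathrm{KL}(\mu|\mu_{0,1})=\langle\xi,m\rangle-\log\int e^{\langle\xi,z\rangle}d\mu_{0,1}\le\langle\xi,m-m_1(0)\rangle,$$
and the right-hand side has mean $v$. Hence
$$\mathbb E\,E_{1/\sqrt2}(c')\le E_1(0)+2v-\tfrac12S^2+1.$$

It remains to bound $2v-\frac12S^2$. Take $k,N,r$ as in Definition 3.2. Let $P_1,\dots,P_N$ be the orthogonal projections onto the linear spans of the affine subspaces. They have rank at most $k+1$, so $\mathbb Ee^{\|P_l\xi\|^2/4}\le2^{(k+1)/2}$. By Jensen's inequality,
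$$H:=\mathbb E\max_l\|P_l\xi\|^2\le4\log N+2(k+1).$$
Split $z\in\operatorname{supp}\pi$ measurably as $z=z'+\phi(z)$, with $z'$ in one of the subspaces and $\|\phi(z)\|\le r$. Then $\langle\xi,z'\rangle\le\max_l\|P_l\xi\|\,(\|z\|+r)$. Use this for $z'$ and (8) for $\phi$. The Cauchy–Schwarz inequality gives
$$v=\mathbb E\int\langle\xi,z\rangle\,d\mu\le\sqrt H(S+r)+r\sqrt v\le(\sqrt H+r)S+\sqrt H\,r.$$
Maximising over $S$, we get
$$2v-\tfrac12S^2\le2(\sqrt H+r)^2+2\sqrt H\,r\le5(H+r^2)\le20\,(1+k+\log N+r^2/\sigma^2).$$
Taking the infimum over $k,N,r$ proves the lemma. ∎

**Lemma A.2.** *If $f(x)\le f(x_1)+2\alpha$, the output $w$ of a sweep from $x$ satisfies*
$$\mathbb Ef(w)\le f(x)-G(x)+\alpha(\Gamma-1).$$

*Proof.* Let $\tilde E,\tilde m$ be the energy and denoiser of the prior $\tilde\pi=\mu_{u,\bar s}$. This prior has the same support as $\pi$, and hence the same $K$.

For $\lambda>0$ and $c\in\mathbb R^n$ put $\tau^2=\bar s^2/\lambda$, $s^2=\bar s^2/(1+\lambda)$ and $q=(u+\lambda c)/(1+\lambda)$. Completing the square gives
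$$\frac{\|z-u\|^2}{\bar s^2}+\frac{\|z-c\|^2}{\tau^2}=\frac{\|z-q\|^2}{s^2}+\frac{\|q-u\|^2}{\bar s^2-s^2}.$$
Therefore
$$\tilde m_\tau(c)=m_s(q),\qquad\tilde E_\tau(c)=E_s(q)+\frac{\|q-u\|^2}{2(\bar s^2-s^2)}-E_{\bar s}(u).\tag{9}$$

Let $\tau_j=\bar s/\sqrt{\kappa_j}$. Then $\tau_j\ge s_j\ge\sigma$ and $\tau_{j+1}=\tau_j/\sqrt2$. The first identity in (9) shows that
$$\|c_{j+1}-\tilde m_{\tau_j}(c_j+\tau_j\xi_j)\|\le\delta s_j\le\tau_j.$$
Apply Lemma A.1 to $\tilde\pi$, conditionally on $c_j$, for $j=1,\dots,J$. Since $\tilde E_{\tau_J}\le\tilde E_{\tau_J/\sqrt2}$, we obtain
$$\mathbb E\,\tilde E_{\tau_J}(c_{J+1})\le\tilde E_{\tau_1}(u)+J(20K+1).$$

Next, expanding $D$ around $x$ gives
$$M_x(q)=\alpha E_\sigma(q)+\tfrac L2\|q-u\|^2+b,\qquad b=D(x)-\frac{\|\nabla D(x)\|^2}{2L}\ge0.$$
Use (9) with $\lambda=\kappa$, for which $s=\sigma$ and $\bar s^2-s^2=\alpha/L$. For every $c$,
$$M_x\Big(\frac{u+\kappa c}{1+\kappa}\Big)=\alpha\tilde E_{\tau_J}(c)+\alpha E_{\bar s}(u)+b.$$
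As $\tilde E\ge0$, it follows that $\alpha E_{\bar s}(u)+b\le\min M_x=f(x)-G(x)$. Consequently
$$f(w)\le M_x(w)\le f(x)-G(x)+\alpha\tilde E_{\tau_J}(c_{J+1}),$$
and also $\alpha E_{\bar s}(u)\le f(x)$. By Jensen's inequality, (7) and (3),
$$\tilde E_{\tau_1}(u)\le\frac1{2\tau_1^2}\int\|z-u\|^2d\tilde\pi\le\kappa_1E_{\bar s}(u)\le\frac{2^{1-J}f(x)}{L\sigma^2}\le2.$$
The claim follows from $2+J(20K+1)\le\Gamma-1$. ∎

*Proof of (a).* Steps 2 and 4 of Algorithm 2 ensure that
$$\hat f(x_{i+1})\le\min\{\hat f(x_i),\ \hat f(x_i-g_i/\ell),\ \hat f(w_i)+\alpha\}.$$
Differences of $\hat f$ and of $f$ agree up to $2\alpha\delta$. Since $\hat f(x_i)$ is non-increasing, $f(x_i)\le f(x_1)+2\alpha\delta$ for all $i$. Thus Lemma A.2 applies at every iterate and gives
$$\mathbb E[f(x_{i+1})\,|\,x_i]\le f(x_i)-G(x_i)+\alpha\Gamma+2\alpha\delta.\tag{10}$$

The error $e=g_i-\nabla f(x_i)$ has norm at most $\alpha\delta/\sigma$. From $\nabla^2f\preceq\ell\,\mathrm{Id}$ we get
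$$f(x_i-g_i/\ell)\le f(x_i)-\frac{\|\nabla f(x_i)\|^2-\|e\|^2}{2\ell}\le f(x_i)-\frac{\|\nabla f(x_i)\|^2}{2\ell}+\frac{\alpha\delta^2}2.\tag{11}$$
By (10) and (11), the $i$-th maximum in (4) is at most $\mathbb E[f(x_i)-f(x_{i+1})\,|\,x_i]+3\alpha\delta$. The sum in (4) is therefore at most $\mathbb Ef(x_2)-f(x^\star)+3\alpha\delta I$.

Finally, (10) for $i=1$ gives $\mathbb Ef(x_2)\le M_{x_1}(x^\star)+\alpha\Gamma+2\alpha\delta$, which proves (4). Using $f(x_2)\le f(x_1)+2\alpha\delta$ instead gives the variant in Remark 1. ∎

*Proof of (b).* We use [23, Theorem 3.2]. It states that a bounded sequence converges if, for a real analytic $f$ and some $c>0$,
$$f(x_i)-f(x_{i+1})\ge c\|\nabla f(x_i)\|\|x_{i+1}-x_i\|\quad\text{for all }i,$$
and $f(x_{i+1})=f(x_i)$ implies $x_{i+1}=x_i$.

For $\delta=0$ we have $v_i=x_i-\nabla f(x_i)/\ell$. The values $f(x_i)$ are non-increasing, so the iterates are bounded, and $\nabla f(x_i)\to0$ by (11). If $x_{i+1}=v_i$, then (11) gives both conditions with $c=1/2$. For large $i$ the decrease of $f$ is smaller than $\alpha$. If such a step accepts $w_i$, then Step 4 gives $f(x_i)-f(w_i)>\|\nabla f(x_i)\|\|w_i-x_i\|$. Hence the theorem applies to a tail of the sequence, and $x_i\to\bar x$ with $\nabla f(\bar x)=0$.

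Let $W=W(x,\xi_1,\dots,\xi_J)$ be the output of a sweep from $x$. It is continuous in all its arguments. Define
$$h(x)=\mathbb E\big(f(x)-f(W)-\|\nabla f(x)\|\|W-x\|\big)_+ .$$
The integrand lies in $[0,f(x)]$, so $h$ is continuous. Step 4 implies $h(x_i)\le\mathbb E[f(x_i)-f(x_{i+1})\,|\,x_i]$. Hence $\sum_i\mathbb Eh(x_i)\le f(x_1)$, and almost surely $h(\bar x)=0$. By continuity, $f(W(\bar x,\xi_1,\dots,\xi_J))\ge f(\bar x)$ then holds for all values of the noise.

As $\xi_J$ varies, the last denoiser input ranges over $\mathbb R^n$. With $u=\bar x-\nabla D(\bar x)/L$, this gives
$$f(\Psi(q))\ge f(\bar x)\quad\text{for all }q,\qquad\Psi(q):=\frac{u+\kappa m_\sigma(q)}{1+\kappa}=q-\frac{\nabla M_{\bar x}(q)}\ell.$$
A global minimiser $q$ of $M_{\bar x}$ is fixed by $\Psi$. Thus $\min M_{\bar x}\ge f(q)\ge f(\bar x)$, that is, $G(\bar x)=0$.

The point $\bar x$ is also fixed by $\Psi$. If $\pi$ is not concentrated on a hyperplane, $\nabla\Psi(\bar x)$ is invertible by (2). The range of $\Psi$ then contains a neighbourhood of $\bar x$, so $\bar x$ is a local minimiser. ∎

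### Proof of Theorem 4.1

In each part we draw a problem and a model at random. We show that every deterministic method with too few queries fails with probability at least $3/4$. Averaging over the seed of a randomised method then yields a fixed problem and model on which it fails with at least this probability. Absolute constants $c,C$ may change from line to line.

#### Part (a)

*Construction.* Let $A=0$ and $N=\lfloor(\delta R)^{1/9}\rfloor$, which we may assume is large. Let $\zeta_1=0$, and let $\zeta_2,\dots,\zeta_N$ be independent and uniform on $[0,16N]$. Fix a smooth non-decreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the path
$$\zeta(a)=\zeta_j+\psi(a-j)(\zeta_{j+1}-\zeta_j),\qquad j\le a\le j+1,$$
extended by constants outside $[1,N]$.

Let $\phi(b)=(1-b^2)_+^3$. Let $\chi$ be smooth with $0\le\chi'\le2$ and $|\chi''|\le C$, such that $\chi=0$ on $(-\infty,-2]$, $\chi'=2$ on $[-1,N]$ and $\chi'=0$ on $[N+1,\infty)$. Set
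$$h(a,b)=\sqrt{1+a^2}+N^{-2}\sqrt{1+b^2}-\chi(a)\,\phi(b-\zeta(a)).$$
Then $\|\nabla h\|\le CN^2$ and $\|\nabla^2h\|\le CN^3$. Put $\Lambda=N^7/\delta$ and $V(x)=2N^3\Lambda\,h(x/\Lambda)$. For large $N$,
$$\|\nabla V\|\le CN^5,\qquad\|\nabla^2V\|\le\eta:=\delta/2,\qquad V(x)\ge2N\|x\|-CN^4\Lambda.$$
Let $\pi$ have density proportional to $e^{-V}$.

*The model.* The posterior $\mu=\mu_{x,1}$ has density proportional to $e^{-U}$, where $U(z)=V(z)+\frac12\|z-x\|^2$. The Hessian of $U$ has eigenvalues in $[1-\eta,1+\eta]$. Let $p$ be the minimiser of $U$, so that $x-p=\nabla V(p)$. We set $\hat m_1(x)=p$ and $\hat E_1(x)=U(p)$, and take the model to be exact at all other levels.

Integration by parts gives $\int\nabla U\,d\mu=0$ and $\int\langle z-p,\nabla U\rangle\,d\mu=2$. The second identity implies $\int\|z-p\|^2d\mu\le2/(1-\eta)$. The first then gives
$$\|m_1(x)-p\|=\Big\|\int(\nabla V(z)-\nabla V(p))\,d\mu\Big\|\le\eta\sqrt{2/(1-\eta)}\le\delta.$$
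Comparison with Gaussian integrals shows that $E_1(x)-U(p)$ is within $-\log(1-\eta)\le\delta$ of a constant. So the model is $\delta$-accurate.

Since $\|p-x\|\le CN^5$, the answer at $x=\Lambda(a,b)$ depends only on the restriction of $h$ to the disc $B(a,b)$ of radius $CN^{-2}$ around $(a,b)$.

*Stationary points.* Abbreviate $\phi=\phi(b-\zeta(a))$. We claim that
$$\|\nabla h(a,b)\|\le N^{-3}\quad\Longrightarrow\quad N<a<N+1\ \text{ and }\ \phi>0.\tag{12}$$

Suppose first that $a\le1$, where $\zeta=0$. Both terms of $\partial_bh=N^{-2}b/\sqrt{1+b^2}-\chi\phi'$ vanish or have the sign of $b$. So $|b|\le2/N$ and $\phi\ge1/2$. Then $\partial_ah=a/\sqrt{1+a^2}-\chi'\phi\le-1/4$, a contradiction.

For $a\ge1$ we have
$$\partial_ah+\zeta'\partial_bh=a/\sqrt{1+a^2}-\chi'\phi+O(1/N).$$
The left-hand side is $O(N^{-2})$, so $\chi'\phi\in[0.6,1.1]$. In particular $\phi>0$ and $a<N+1$. If $a\le N$, then $\phi\in[0.3,0.55]$, where $|\phi'|\ge c$. As $\chi(a)\ge4$, we would have $|\partial_bh|\ge4c-N^{-2}$, again a contradiction. This proves (12).

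If $\|\nabla f(x)\|\le1$, then $\|\nabla V(p)\|\le1+\delta\le2$, so (12) applies to $p/\Lambda$. In particular $\|x^\star\|\le CN\Lambda\le R$. Moreover
$$f(0)\le V(0)+\log\int e^{-V}+C\le CN^4\Lambda\le R^2.$$
Thus the problem has size $R$.

*Queries.* Suppose that $2T+4\le N$. Number the queries $1,\dots,T$ and count the output as point $T+1$. Consider a simulated run in which query $i$, at $\Lambda(a,b)$, receives the model's answer if $a\le2i+1$, and the answer for $\chi\equiv0$ otherwise. By induction, point $i$ of this run depends only on the $\zeta_j$ with $j\le2i$.

If $a>2i+1$, then $\zeta(a)$ is a convex combination of at most two of the $\zeta_j$ with $j>2i$. One coefficient is at least $1/2$, so $\zeta(a)$ has conditional density at most $1/(8N)$. Hence $|b-\zeta(a)|\le2$ has conditional probability at most $1/(2N)$.

With probability at least $3/4$, this happens for none of the $T+1$ points. Since $\zeta$ is $CN$-Lipschitz, $\phi$ then vanishes on $B(a,b)$ whenever point $i$ has $a>2i+1$. So the simulated and true runs coincide. By (12), a successful output would have $a>N-1\ge2(T+1)+1$ and $\phi>0$ somewhere on $B(a,b)$. This has been excluded, so the method fails. ∎

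#### Part (b)

*Construction.* Let $A=0$ and $\rho^2=C_0\log(n/\delta)$, with $C_0$ a large absolute constant. Put $N=\lfloor n/(400\rho^2)\rfloor\ge1$ and $\eta=4\rho^2/n$, so that $N\eta\le0.01$. Let $e_0,\dots,e_N$ be a uniformly random orthonormal family, and define
$$z_j=\rho(2e_0+\dots+2e_{j-1}+e_j),\qquad\pi\propto\sum_{j=0}^Ne^{-j\rho^2/2}\,\mathcal N\big(z_j,(N-j)\eta\,\mathrm{Id}\big).$$
We have $\|z_j\|^2=\rho^2(4j+1)\le n/80$ and $\|z_j-z_l\|^2\le n/100$. The increments $d_j=z_{j+1}-z_j=\rho(e_j+e_{j+1})$ satisfy $\langle z_l,d_j\rangle=0$ for $l<j$ and $\langle z_l,d_j\rangle\ge\rho^2$ for $l\ge j$.

At a level $s\ge1$ put $v_j=s^2+(N-j)\eta\in[s^2,1.01s^2]$ and
$$\lambda_j=-\frac{j\rho^2}2-\frac n2\log v_j-\frac{\|x-z_j\|^2}{2v_j}.$$
Up to a constant depending on $s$, $E_s(x)=-\log\sum_je^{\lambda_j}$. Its gradient is $\sum_jp_j(x-z_j)/v_j$, with probabilities $p_j\propto e^{\lambda_j}$. Using $0\le t-\log(1+t)\le t^2/2$ with $t=\eta/v_{j+1}$, we find
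$$\lambda_{j+1}-\lambda_j=-\frac{\rho^2}2+\frac{\langle x,d_j\rangle}{v_{j+1}}-\frac{2\rho^2\|x-z_j\|^2}{nv_jv_{j+1}}-\theta_j,\qquad0\le\theta_j\le\frac{\rho^2}{100}.\tag{13}$$

*Stationary points.* Let $s=1$ and $\|\nabla f(x)\|\le1$. With probabilities $q_j\propto p_j/v_j$ we have $\|x-\sum_jq_jz_j\|\le2$. So $\|x\|\le\sqrt n$ and $\|x-z_j\|\le\sqrt n/8$ for all $j$.

Let $j<N$ and suppose that $\sum_{l<j}q_l\le1/4$. Then $\langle x,d_j\rangle\ge\frac34\rho^2-3\rho$, and (13) gives
$$\lambda_{j+1}-\lambda_j\ge\Big(\frac{0.75}{1.01}-\frac12-\frac1{32}-\frac1{100}\Big)\rho^2-3\rho\ge\log5.$$
Hence $q_{j+1}\ge5q_j$. The same holds for all smaller indices, so $\sum_{l\le j}q_l\le q_{j+1}/4\le1/4$. By induction $q_N\ge3/4$. We have shown that
$$\|\nabla f(x)\|\le1\quad\Longrightarrow\quad\|x\|\le\sqrt n\ \text{ and }\ \langle x,e_N\rangle\ge\rho/2.\tag{14}$$
The component $j=0$ alone gives $f(0)\le\log2+n/200+\rho^2/2\le n$. Thus the problem has size $R$.

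*The model.* For $0\le i\le N$, call $x$ **$i$-blind** if
$$|\langle x,e_j\rangle|\le\frac{\rho\|x\|}{10\sqrt n}\qquad\text{for all }j\ge i.$$
For such $x$ put $r=\|x\|/(\sqrt n\,s^2)$. From (13) and $\|x-z_j\|^2\ge\frac12\|x\|^2-n/80$, we obtain for $i\le j<N$ that
$$\lambda_{j+1}-\lambda_j\le\rho^2\Big(-\frac12+\frac r5-0.9r^2+\frac1{40}\Big)\le-\frac{\rho^2(1+r^2)}4.$$
So $\sum_{j>i}p_j\le2e^{-\rho^2(1+r^2)/4}$. The vectors $s^2(x-z_j)/v_j$ differ pairwise by at most $\sqrt n(1+r)$. Deleting the terms $j>i$ from $\sum_je^{\lambda_j}$ therefore changes $E_s(x)$ and $m_s(x)$ by at most $4\sqrt n\,e^{-\rho^2/4}\le\delta$.

The model answers at $x$ with this truncation, for the least $i$ such that $x$ is $i$-blind. If there is no such $i$, it answers exactly. It is $\delta$-accurate, and its answer at an $i$-blind point can be computed from $x$, $s$ and $e_0,\dots,e_i$.

*Queries.* Suppose that $T\le N$. Number the queries $0,\dots,T-1$ and count the output as point $T$. Simulate the method, computing answer $i$ from $e_0,\dots,e_i$ as if point $i$ were $i$-blind. Point $i$ of the simulation then depends only on $e_0,\dots,e_{i-1}$.

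Given these vectors, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $d\ge n/2$. The spherical cap bound gives $\mathbb P(|\langle x,e_j\rangle|>t\|x\|)\le2e^{-dt^2/2}$. So every point $i$ is $i$-blind, except with probability at most $2(N+1)^2e^{-\rho^2/400}\le1/4$.

In that case the simulated and true runs coincide, and the output is $T$-blind. By (14) the method fails. A successful method therefore has $T\ge N+1>n/(400\rho^2)$. ∎

#### Part (c)

Let $A=\mathrm{Id}/R$, so that $Q=0$ and $G=f-\min f$. Put
$$\pi_0=\mathcal N(0,R^2\mathrm{Id}),\qquad Z\sim\pi_0,\qquad\omega=R^{-n/2}.$$
Let $\pi$ be the sum of $\pi_0$ and an atom of mass $\omega$ at $Z$, divided by $1+\omega$. Denote the energy, denoiser and posterior of $\pi_0$ by $E^0,m^0,\mu^0$. We have
$$E_1^0(x)=\frac n2\log(1+R^2)+\frac{\|x\|^2}{2(1+R^2)}.$$
Hence $f(0)\le E_1^0(0)+1\le R^2$, and the problem has size $R$.

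For a fixed pair $(x,s)$ let $o=\omega\exp\big(E_s^0(x)-\|x-Z\|^2/2s^2\big)$. Then
$$E_s(x)=E_s^0(x)-\log(1+o)+\log(1+\omega),\qquad m_s(x)-m_s^0(x)=\frac o{1+o}\big(Z-m_s^0(x)\big).$$
Call the pair **quiet** if $o\,(1+\|Z-m_s^0(x)\|/s)\le\delta$. The model answers $m_s^0(x)$ and $E_s^0(x)+\log(1+\omega)$ at quiet pairs, and answers exactly elsewhere. It is $\delta$-accurate.

As a function of $Z$, the ratio $o/\omega$ is the density of $\mu^0_{x,s}$ with respect to $\pi_0$. Since $\operatorname{Cov}(\mu_{x,s}^0)\preceq s^2\mathrm{Id}$,
$$\mathbb E\big[o\,(1+\|Z-m_s^0(x)\|/s)\big]\le\omega(1+\sqrt n).$$
A fixed pair thus fails to be quiet with probability at most $2\omega\sqrt n/\delta$.

Run the method with the quiet answers, which do not depend on $Z$, and call its output $x$. Suppose that $T+1\le\delta/(16\omega\sqrt n)$. With probability at least $7/8$, all queries and the pair $(x,1)$ are quiet. In that case the true run also outputs $x$, and $f(x)\ge n\log R-1$.

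By Markov's inequality, $\|Z\|^2/2R^2\le4n$ with probability at least $7/8$. In that case $f(Z)\le4n+\frac n2\log R+1$. On the intersection of the two events,
$$G(x)\ge\frac n2\log R-4n-2>\frac n4\log R,$$
provided $R\ge Cn$ with $C$ large. The method therefore fails with probability at least $3/4$. ∎
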